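# A Separation Principle with Polylogarithmic Loss for Discrete-Time Output Control under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discrete-time linear plants with disturbances in a known Euclidean ball, we construct an output-feedback controller whose worst-case output peak is at most $O(\log^4T)$ times the smallest peak achievable by any strictly causal controller, linear or not. For a time-varying plant, $T$ is the horizon and no assumptions on the matrices are needed. For a time-invariant plant on the infinite horizon, $T$ is a memory length, which is finite under controllability, observability and regularity assumptions. The controller is a filter followed by a state feedback. The two are designed separately, and each solves one convex program per step, of size polynomial in $T$ and the plant dimensions. Linear controllers admit no such guarantee: on a family of plants of order $n$, all of them have peak at least $\sqrt n/2$, while the proposed controller has peak $O(\log^4 n)$.

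**Index Terms.** Bounded disturbances, certainty equivalence, invariant ellipsoids, nonlinear control, output feedback, peak-to-peak gain, separation principle.

## I. Introduction

How small can feedback keep the output of a linear plant when nothing is known about the disturbance and the sensor noise except a bound on their size? The available answers either restrict the controller or require computations that are out of reach in high dimension.

The invariant ellipsoids method [1], [2] minimizes an upper bound on the peak. Peregudin and Furtat [3] related this bound, the $\varepsilon$-norm, to a duality between easily reachable and hardly observable sets. They minimized it over observer-based controllers by two Riccati equations with a common parameter, and noted that the separately optimal regulator and filter are not optimal in combination. Discrete-time and periodic versions followed in [4], [5]. The true peak, which an ellipsoidal bound may greatly overestimate [6], is treated by $\ell_1$ theory [7] and by tight convex relaxations [8].

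All these controllers are linear, and nonlinear feedback can do better [9]. Exact nonlinear solutions rest on set-valued observers and information states [10]–[12], whose descriptions have no general polynomial size bound. Output-feedback predictive control [13], [14] provides stability and constraint satisfaction, but does not compare its peak with the optimal one. We know of no earlier output-feedback controller that uses convex programs of polynomial size and comes within a polylogarithmic factor of the nonlinear optimum.

This paper gives such a controller. Its contributions are the following:

- A state feedback that ignores disturbances and minimizes the $p$-norm of the output, with $p\approx\ln T$, is within $O(\log^3T)$ of the optimal peak for all symmetric disturbance sets at once. Here $T$ is the memory length of Section II.
- A reweighted least-squares filter explains the measurements by an admissible disturbance, and its revisions of each disturbance sample have polylogarithmic quadratic variation over all dyadic time scales.
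- Their series connection is within $O(\log^4T)$ of the best strictly causal nonlinear output-feedback controller. This is the main result.

Several ingredients come from other fields. Greedy minimization of a $p$-norm with logarithmic $p$ is used in online load balancing [15]. The filter combines multiplicative weights with the adaptive proximal regularization of [16]. The dyadic argument is a nonlinear counterpart of the estimate for triangular truncation [17] and of the Rademacher–Menshov inequality. Random signs are a standard source of lower bounds in online learning; see [18].

Section II defines the memory length. Section III presents the state feedback and the filter, and Section IV connects them. Section V makes comparisons, Section VI discusses limitations, and Section VII concludes. Proofs are collected in the Appendix.

### A. Notation

The Euclidean norm is $|\cdot|$. The disturbance vector and the regulated output vector are each split, in a fixed way, into at most $d$ groups of coordinates. A *cell* $i$ is a time instant together with a group, and $f_i$ is the corresponding part of a signal $f$. We write
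$$\|f\|_p=\Big(\sum_i|f_i|^p\Big)^{1/p},\qquad \|f\|_\infty=\sup_i|f_i|,\qquad \langle f,g\rangle=\sum_if_i^\top g_i .$$
The case $d=1$ gives the norms of [3] and the orders of growth quoted above. Groups of one coordinate give the box bounds of $\ell_1$ theory.

Throughout, $T\ge2$ is a power of two, and
$$\ell=\log_2(2T),\qquad p=\lceil\ln(8dT)\rceil\ge3. \tag{1}$$
A *period* is an interval $[a,a+T]$ with $a\in\{0,T,2T,\dots\}$. Repeated halving down to length one gives its family $\mathcal D$ of *dyadic intervals*, which has $\ell$ levels. For a sequence of objects $f^t$ and an interval $I=[s,t]$, put $\Delta_If=f^t-f^s$.

## II. Analysis: Optimal Peak and Memory Length

### A. Preliminaries

Consider the plant
$$\begin{aligned}x(t+1)&=Ax(t)+B_1w(t)+B_2u(t),\\ y(t)&=C_1x(t)+D_1w(t),\\ z(t)&=C_2x(t)+D_2u(t),\end{aligned}\tag{2}$$
with $x(t)\in\mathbb R^n$ and $x(0)=0$. Here $w$ is the disturbance, $u$ the control, $y$ the measurement and $z$ the regulated output. All signals are zero at negative times.

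A *controller* is any sequence of maps $u(t)=\mathcal K_t(y(0),\dots,y(t-1))$. No linearity, continuity or finite memory is required. The optimal peak is
$$\gamma^*=\inf_{\mathcal K}\ \sup_{\|w\|_\infty\le1}\|z\|_\infty .$$

### B. Hardly Observable and Easily Reachable Sets

We need feedback versions of the two kinds of sets studied in [3].

For $w=0$ and $x(0)=\xi$, let $J_m(\xi)$ be the minimum over all inputs of $\|z\|_p^p$ on the times $0,\dots,m-1$. Then $\mathcal O_p(m)=\{\xi: J_m(\xi)\le1\}$ consists of the states that control can make hardly observable for $m$ steps.

Call a trajectory with $u=0$ *silent* on a time interval if $y=0$ there. Let $\mathcal R_\infty(T)$ be the set of states $x(T)$ reached from $x(0)=0$ by trajectories that are silent on $[0,T)$ and have $\|w\|_\infty\le1$. Let $\mathcal R^{\rm free}_\infty(T)$ be the same set with $x(0)$ unrestricted.

We call $T$ a *memory length* of the plant if
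$$J_{2T}(\xi)\le\tfrac43J_T(\xi)\quad\text{for all }\xi,\tag{3}$$
$$\mathcal R^{\rm free}_\infty(T)\subset2\,\mathcal R_\infty(T).\tag{4}$$
Condition (3) is the inclusion $\mathcal O_p(T)\subset(4/3)^{1/p}\mathcal O_p(2T)$, and says that the distant future matters little for control. Condition (4) says that the distant past matters little for estimation.

**Proposition 1.** *Assume that $(A,B_2)$ is stabilizable, $(A,B_1)$ is controllable, $(C_1,A)$ and $(C_2,A)$ are observable, $B_1D_1^\top=0$, $C_2^\top D_2=0$, and $D_1D_1^\top$, $D_2^\top D_2$ are invertible. Then there is $\kappa\ge1$ such that:*

- *(a) if $w=0$, then $|x(0)|\le\kappa\max_{0\le s<n}\|z(s)\|_\infty$;*
- *(b) if $w=0$, then for every $x(0)$ some input gives $|z(s)|\le\kappa e^{-s/\kappa}|x(0)|$ for all $s\ge0$;*
- *(c) a trajectory silent on $[0,n)$ has $|x(0)|\le\kappa\max_{0\le s<n}\|w(s)\|_\infty$;*
- *(d) from every $x(0)$, some silent trajectory with $\|w\|_\infty\le\kappa|x(0)|$ reaches $x(n)=0$.*

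*Whenever (a)–(d) hold, every power of two $T\ge9pn\kappa^3$ is a memory length. In particular, there is one with $T=O(n\kappa^3\log(2dn\kappa))$.*

These are the assumptions of [3, Section IV], except that $(C_1,A)$ is observable rather than detectable.

## III. Synthesis: State-Feedback and Filtering

### A. State Feedback

Let $\mathcal W=-\mathcal W$ be any set of disturbance values containing $0$. Let $\gamma^*_{\mathcal W}$ be the optimal peak for disturbances with values in $\mathcal W$, over all controllers that observe the past disturbances directly.

**Problem 1.** *Find a state feedback, independent of $B_1$ and $\mathcal W$, whose peak is comparable to $\gamma^*_{\mathcal W}$.*

For $a\le t<a+T$, define
$$K_t(\xi)=\text{the first input of a minimizer in }J_{a+2T-t}(\xi).\tag{5}$$
Thus the regulator plans up to the end of the next period as if no further disturbance would occur. A minimizer exists, since we minimize a norm over a finite-dimensional affine space of outputs. Any minimizer may be used.

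**Theorem 1.** *If (3) holds, then for every $B_1$, every such $\mathcal W$ and every disturbance with values in $\mathcal W$, the feedback $u(t)=K_t(x(t))$ gives*
$$\|z\|_\infty\le32\,p\,\ell^2\,\gamma^*_{\mathcal W}.$$

### B. Filtering

During the period $[a,a+T]$ the filter works on the window $[a-T,a+T)$. An *explanation at time $t$* is a state at time $a-T$ together with a disturbance on the window of $\infty$-norm at most one. Combined with the applied inputs, it must reproduce $y(s)$ for $a-T\le s<t$. We denote an explanation by $\omega$ and its disturbance cells by $\omega_i$. The set $\Omega_t$ of explanations is convex, shrinks as $t$ grows, and contains the true state and disturbance.

The filter will select some $\omega^t\in\Omega_t$. The selection matters, because every revision of the explanation causes a control action; see Section V-B.

**Problem 2.** *Select $\omega^t\in\Omega_t$ causally so that no cell is revised much, on any time scale.*

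Let $\omega^0=0$. For $a>0$, let $\omega^a$ be the last explanation of the previous period, restricted to $[a-T,a)$ and continued by zero disturbance. Initialize weights and a quadratic cost by
$$\sigma_i^a=1,\qquad R_a(\omega)=\sum_i|\omega_i-\omega_i^a|^2 .$$
For $t=a+1,\dots,a+T$, set
$$\begin{aligned}\omega^t&\in\operatorname*{argmin}_{\omega\in\Omega_t}R_{t-1}(\omega),\\ q_i^t&=\sum_{s:\,[s,t]\in\mathcal D}|\omega_i^t-\omega_i^s|^2,\qquad \sigma_i^t=\sigma_i^{t-1}\Big(1+\frac{q_i^t}{16\ell}\Big),\\ R_t(\omega)&=R_{t-1}(\omega)+\sum_i(\sigma_i^t-\sigma_i^{t-1})\,|\omega_i-\omega_i^t|^2 .\end{aligned}\tag{6}$$
The estimate $\hat x(t)$ is the state at time $t$ produced by $\omega^t$ and the applied inputs. In words, a cell that has been revised becomes more expensive to revise again.

**Theorem 2.** *For any plant (2), any input and any disturbance with $\|w\|_\infty\le1$, the minimizers in (6) exist, and the disturbance of $\omega^t$ vanishes from time $t$ on. In every period, every cell satisfies*
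$$\sum_{I\in\mathcal D}|\Delta_I\omega_i|^2\le20\,p\,\ell .$$

## IV. Synthesis: Output-Feedback Control

**Problem 3.** *Find a controller that solves only convex programs of polynomial size and whose peak is comparable to $\gamma^*$.*

Connect the filter (6) to the feedback (5):
$$u(t)=K_t(\hat x(t)).\tag{7}$$

**Theorem 3 (Main result).**

*(i) Let $T$ be a memory length of the plant (2). For every disturbance with $\|w\|_\infty\le1$, the controller (7) gives, on the infinite horizon,*
$$\|z\|_\infty\le1200\,p^2\ell^2\,\gamma^*.\tag{8}$$
*Under the assumptions of Proposition 1, $T$ can be chosen so that the factor in (8) is $O(\log^4(2dn\kappa))$.*

*(ii) Let the matrices in (2) be arbitrary functions of time, and let the peak and $\gamma^*$ refer to $0\le t<T$. Run (7) for one period, with planning up to time $T-1$ and with explanations starting from the known state $x(0)=0$. Then (8) holds with no assumptions on the matrices.*

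The regulator is built from $(A,B_2,C_2,D_2)$. The filter is built from $(A,B_1,C_1,D_1)$ and uses $B_2$ only to account for the known input. Their only common design parameter is $T$, and neither needs $\gamma^*$.

Each step consists of one least-squares problem with ball and equality constraints and one $p$-norm minimization, each over at most $2T$ time steps. In part (ii) with $d=1$, the factor in (8) does not depend on any dimension of the plant.

**Remark 1.** The proof never computes the optimal controller. It takes a run of (7) with a large peak and recombines the filter's revisions with random signs. The result is a disturbance on which any competing controller also has a large peak.

## V. Comparison with Known Results

### A. Comparison with the invariant ellipsoids method and other linear designs

The methods of [1]–[5], [7], [8] produce linear controllers. No choice of order or criterion can give such controllers a guarantee like (8).

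**Proposition 2.** *For every odd prime $k$ there is a plant (2) of order $n=2k$, with $d=1$, such that $\gamma^*\le7$ and (a)–(d) hold with $\kappa=4k^{5/2}$. Every linear controller for this plant, including time-varying ones of any order, has peak at least $\sqrt n/2$.*

On these plants Theorem 3 gives a peak of $O(\log^4n)$, with programs of size polynomial in $n$. The construction uses a classical property of trigonometric sums with gaps [19], [20].

### B. Comparison with set-membership estimation

Set-membership theory regards every estimate consistent with the data as good, because its worst-case error is within a factor of two of the best. For control this is not enough.

Consider the time-varying plant with $d=1$, $y\equiv0$, $x(1)=w(0)\in\mathbb R^m$, and $x(t+1)=x(t)+e_tu(t)$ for $1\le t\le m$, where $e_t$ are the coordinate vectors. Its only output is $z(m+1)=x(m+1)$, so $\gamma^*=1$. The estimate $w(0)=e_t$ at time $t$ is consistent with the data. It makes the regulator apply $u(t)=-1$, which gives the peak $\sqrt m$ when $w=0$. Theorem 2 excludes this behavior.

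## VI. Discussion

Some logarithmic loss is unavoidable for the controller (7). Take $d=1$, $m=T-1$, scalar $u$ and $y=w$, and
$$x(t+1)=x(t)+e_tu(t)+\sum_{0\le s<t}\frac{e_s}{t-s}\,w(t),\qquad0\le t<m,$$
with the single output $z(m)=x(m)$. The regulator applies $u=0$, so $w\equiv1$ gives a peak of order $\sqrt m\ln m$. The controller $u(s)=\sum_{t<s}w(t)/(t-s)$ has peak at most $\pi\sqrt m$ by Hilbert's inequality. Hence the best exponent of $\log T$ in Theorem 3(ii) lies between one and four. We have not determined it, and the numerical constants are crude.

The results have three further limitations. They concern discrete time. They assume that the convex programs are solved exactly, and $T$ may be exponential in the number of digits of the plant data, so no bound on bit complexity is claimed. Finally, (8) is a relative guarantee: unlike an invariant ellipsoid, it does not by itself supply a numerical bound on the peak.

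## VII. Conclusion

For discrete-time linear plants under bounded disturbances, estimation and control can be designed separately at a cost that is polylogarithmic in the horizon or the memory length. The comparison is with all strictly causal nonlinear controllers, and both parts of the design are convex programs. It remains open whether a comparably simple controller can achieve a constant factor.

## Appendix: Proofs of Propositions and Theorems

### A. Proof for Section II – Analysis

**Proof of Proposition 1.** We have $|z|^2=|C_2x|^2+|D_2u|^2$. So if $w=0$ and $z=0$ for $n$ steps, then $u=0$ on those steps, and $x(0)=0$ by observability. Hence $x(0)$ is a linear function of these outputs, which gives (a). Observability of $(C_1,A)$ gives (c) in the same way, and a stabilizing linear feedback gives (b). For (d), steer the state to zero by a disturbance in the range of $B_1^\top$, and cancel $y$ by one in the range of $D_1^\top$. The two do not interact, because $B_1D_1^\top=0$.

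Now put $m=T-n\ge8pn\kappa^3$.

To prove (3), take a trajectory $(x,u,z)$ attaining $J_T(\xi)$ and multiply it by $\max\{0,1-s/m\}$. For each $r=1,\dots,m$, add the trajectory from (b) that starts at time $r$ in the state $x(r)/m$. The sum is a trajectory of the undisturbed plant from $\xi$, defined for all times. By (a),
$$\Big(\sum_{r=1}^m|x(r)|^p\Big)^{1/p}\le n\kappa\|z\|_p .$$
Also $\sum_{s\ge0}\kappa e^{-s/\kappa}\le2\kappa^2$. By Young's convolution inequality, the added output has $p$-norm at most $2n\kappa^3\|z\|_p/m\le\|z\|_p/(4p)$. Therefore $J_{2T}\le(1+\frac1{4p})^pJ_T\le\frac43J_T$.

To prove (4), take a trajectory silent on $[0,T)$ with $\|w\|_\infty\le1$ and multiply it by $\min\{1,s/m\}$. For each $r=1,\dots,m$, add the trajectory from (d) that starts at time $r$ in the state $-x(r)/m$ and rests at zero from time $r+n$ on. The sum is a silent trajectory from $0$ to $x(T)$. By (c), $|x(r)|\le\kappa$, and at most $n$ corrections are active at a time. So its disturbance has norm at most $1+n\kappa^2/m\le2$. ∎

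### B. Proofs for Section III – State-Feedback and Filtering

For vectors $b,c$, put $\phi(b)=|b|^p/p$ and
$$D(b,c)=\phi(c)-\phi(b)-\nabla\phi(b)^\top(c-b)\ge0 .$$

**Lemma 1.** *If $|b|,|c|\le\mu$, then*
$$\big(|c|^{p/2}-|b|^{p/2}\big)^2\le p\,D(b,c),\tag{9}$$
$$|\nabla\phi(c)-\nabla\phi(b)|^2\le2p\,\mu^{p-2}D(b,c).\tag{10}$$

**Proof of Lemma 1.** By Cauchy–Schwarz,
$$pD(b,c)\ge|c|^p+(p-1)|b|^p-p|b|^{p-1}|c|.$$
The weighted arithmetic–geometric mean inequality gives $p|b|^{p-1}|c|\le(p-2)|b|^p+2|b|^{p/2}|c|^{p/2}$, and (9) follows.

On the ball of radius $\mu$, $\phi$ agrees with the radial function whose radial derivative is $r\min\{r,\mu\}^{p-2}$. That function is convex, and its gradient has Lipschitz constant at most $p\mu^{p-2}$. For a convex function with $L$-Lipschitz gradient, the squared difference of two gradients is at most $2L$ times the first-order Taylor remainder [21, Theorem 2.1.5]. This gives (10). ∎

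The following construction serves both Theorem 1 and Theorem 3. Fix one closed-loop run and one period $[a,a+T]$. Under output feedback, $\omega^t$ is given by (6). Under state feedback, $\omega^t$ consists of the true state $x(a)$ and the true disturbance on $[a,t)$, and $\hat x=x$. In both cases the disturbance of $\omega^t$ is zero from time $t$ on. For (6) this is part of Theorem 2, whose proof below is independent of the lemmas.

All output signals are now restricted to $[a,a+2T)$. They have at most $2dT\le e^p$ cells. For a pair $\delta$ of an initial state and a disturbance, let $H\delta$ be its output with $u=0$. Let $\mathcal U_t$ be the space of outputs produced, from zero state and with $w=0$, by inputs acting at times $\ge t$. These spaces decrease with $t$.

For $a\le t\le a+T$, define the *prediction* $\zeta^t$ as the output produced by $\omega^t$, the inputs applied before $t$, and the plan chosen for $J_{a+2T-t}(\hat x(t))$. At $t=a+T$, take any minimizing plan; it is used only in the proof. Let $g^t$ be the signal with cells $g_i^t=\nabla\phi(\zeta_i^t)$. Then
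$$g^t\perp\mathcal U_t,\qquad \zeta^t-\zeta^s-H(\omega^t-\omega^s)\in\mathcal U_{s+1}\quad(s<t).\tag{11}$$
The first relation is the optimality of the plan. The second holds because the two predictions use the same inputs up to and including time $s$.

For $I\in\mathcal D$ of length greater than one, let $I^-$ and $I^+$ be its left and right halves. For length one, let $I^-=I^+=I$. Let $s_I$ be the left endpoint of $I^+$, and put
$$v_I=\Delta_{I^-}g,\qquad\delta_I=\Delta_{I^+}\omega,\qquad c_I=\langle v_I,H\delta_I\rangle,$$
$$\Sigma=\sum_{I\in\mathcal D}|c_I|,\qquad V=\sum_i\Big(\sum_{I\in\mathcal D}|v_{I,i}|^2\Big)^{1/2}.$$
Both endpoints of $I^-$ are at most $s_I+1$. Hence (11) gives
$$v_I\perp\mathcal U_{s_I+1},\qquad c_I=\langle\Delta_{I^-}g,\Delta_{I^+}\zeta\rangle.\tag{12}$$
Each dyadic interval occurs at most twice as $I^-$ and at most twice as $I^+$.

**Lemma 2.** *Let $\beta>0$, and suppose that $\Sigma\le\beta V$ in every period. If (3) holds, then for all $t$*
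$$\|C_2\hat x(t)+D_2u(t)\|_\infty\le\bar M:=22\,p\,\ell^{3/2}\beta .$$
*For $t<T$, condition (3) is not needed.*

**Proof of Lemma 2.** For $I=[s,t]$, put
$$D_{I,i}=D(\zeta_i^s,\zeta_i^t),\qquad D_I=\sum_iD_{I,i},\qquad E_i=\sum_{I\in\mathcal D}D_{I,i},\qquad E=\sum_iE_i .$$
If $I$ has length greater than one, expanding the definition of $D$ and using (12) gives
$$D_I=D_{I^-}+D_{I^+}+c_I .$$
If $I$ has length one, then $D_I\le c_I$, because $D(b,c)+D(c,b)=(\nabla\phi(c)-\nabla\phi(b))^\top(c-b)$. Thus the sum of $D_I$ over any one level is at most $\Sigma$, and
$$E\le\ell\,\Sigma\le\ell\beta V.\tag{13}$$

Let $\mu_i=\max_{a\le t\le a+T}|\zeta_i^t|$ and $M=(\sum_i\mu_i^p)^{1/p}$. By (10), Cauchy–Schwarz and Hölder's inequality,
$$V\le\sum_i\big(4p\,\mu_i^{p-2}E_i\big)^{1/2}\le2\sqrt{pE}\,\Big(\sum_i\mu_i^{p-2}\Big)^{1/2}\le2e\sqrt{pE}\,M^{p/2-1}.$$
The last step uses that there are at most $e^p$ cells. Substituting into (13) gives $\sqrt E\le2e\sqrt p\,\ell\beta M^{p/2-1}$. Since $8e\le22$,
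$$\sqrt{p\ell E}\le\tfrac14\bar M\,M^{p/2-1}.$$

Every interval $[a,t]$ is a concatenation of at most $\ell$ dyadic intervals. So (9) gives $\mu_i^{p/2}\le|\zeta_i^a|^{p/2}+\sqrt{p\ell E_i}$. By Minkowski's inequality, every set $\mathcal C$ of cells satisfies
$$\Big(\sum_{i\in\mathcal C}\mu_i^p\Big)^{1/2}\le\Big(\sum_{i\in\mathcal C}|\zeta_i^a|^p\Big)^{1/2}+\tfrac14\bar M\,M^{p/2-1}.\tag{14}$$

We now prove, by induction over the periods, that
$$J_{2T}(\hat x(a))^{1/2}\le\tfrac34\bar M^{p/2}.\tag{15}$$
This holds at $a=0$, where $\hat x(0)=0$. Assume it at $a$, and note that $\|\zeta^a\|_p^p=J_{2T}(\hat x(a))$. If $M>\bar M$, then (14) with all cells gives $M^{p/2}<\frac34M^{p/2}+\frac14M^{p/2}$, which is impossible. Hence $M\le\bar M$. This proves the claimed bound for $a\le t<a+T$, since $\zeta^t(t)=C_2\hat x(t)+D_2u(t)$.

Next, let $\mathcal C$ consist of the cells in $[a+T,a+2T)$. The other cells of $\zeta^a$ contribute at least $J_T(\hat x(a))$ to $\|\zeta^a\|_p^p$. By (3), the cells in $\mathcal C$ therefore contribute at most $\frac14J_{2T}(\hat x(a))$. On $\mathcal C$, the prediction $\zeta^{a+T}$ has cost $J_T(\hat x(a+T))$. So (14) and (15) give
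$$J_T(\hat x(a+T))^{1/2}\le\big(\tfrac38+\tfrac14\big)\bar M^{p/2}.$$
Apply (3) once more. Since $\frac58\sqrt{4/3}<\frac34$, we obtain (15) at $a+T$. ∎

It remains to bound $\Sigma$ by a multiple of $V$. The objects $v_I$ and $\delta_I$ are fixed by the run under study. We use them in a separate experiment on a competing controller. Let $\epsilon_I$, $I\in\mathcal D$, be independent uniform signs.

**Lemma 3.** *Let a pair $\delta$ and an input $\tilde u$ be functions of the signs. Suppose that their joint output $\tilde z$ always satisfies $\|\tilde z\|_\infty\le\gamma$, and that for each $I$ the inputs $\tilde u(r)$, $r\le s_I$, do not depend on $\epsilon_I$. Then*
$$\sum_I\mathbb E\,\epsilon_I\langle v_I,H\delta\rangle\le\gamma V .$$

**Proof of Lemma 3.** By (12), $\langle v_I,\tilde z-H\delta\rangle$ depends only on the inputs at times $r\le s_I$. Its product with $\epsilon_I$ therefore has mean zero. With $v=\sum_I\epsilon_Iv_I$, the sum in question equals $\mathbb E\langle v,\tilde z\rangle$. This is at most $\gamma\sum_i(\mathbb E|v_i|^2)^{1/2}=\gamma V$. ∎

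**Proof of Theorem 1.** Assume $\gamma^*_{\mathcal W}<\infty$. Take $\gamma>\gamma^*_{\mathcal W}$ and a competing controller with peak at most $\gamma$.

Let $w^{[t]}$ be the pair with zero state and the single disturbance sample $w(t)$ at time $t$. Put $c_{I,t}=\langle v_I,Hw^{[t]}\rangle$. Let $\mathcal D(t)$ be the set of $I$ with $[t,t+1]\subset I^+$. It has at most $\ell$ elements, and
$$c_I=\sum_{t:\,I\in\mathcal D(t)}c_{I,t}.$$

Let $\theta(t)\in\{-1,1\}$ be the sign of $\sum_{I\in\mathcal D(t)}\epsilon_Ic_{I,t}$, with value $1$ at zero. Start the competitor at time $a$, as time invariance permits, and apply $\delta=\sum_t\theta(t)w^{[t]}$. This disturbance has values in $\mathcal W$. Its samples before $s_I$ do not depend on $\epsilon_I$, so Lemma 3 applies.

Khintchine's inequality [22] states that $\mathbb E|\sum_j\epsilon_jb_j|\ge(\frac12\sum_jb_j^2)^{1/2}$ for real $b_j$. Since $\theta(t)$ is independent of $\epsilon_I$ for $I\notin\mathcal D(t)$, we get
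$$\gamma V\ge\sum_t\mathbb E\Big|\sum_{I\in\mathcal D(t)}\epsilon_Ic_{I,t}\Big|\ge\frac1{\sqrt{2\ell}}\sum_t\sum_{I\in\mathcal D(t)}|c_{I,t}|\ge\frac{\Sigma}{\sqrt{2\ell}}.$$
Lemma 2 with $\beta=\sqrt{2\ell}\,\gamma$ gives $\|z\|_\infty\le32p\ell^2\gamma$. Let $\gamma$ decrease to $\gamma^*_{\mathcal W}$. ∎

**Proof of Theorem 2.** The disturbances that occur in $\Omega_t$ form the nonempty intersection of a product of closed balls with an affine space. Hence the minimum in (6) is attained. Cells at times $\ge t$ do not enter the measurement constraints. By induction, their cost in $R_{t-1}$ is $|\omega_i|^2$, so they vanish in $\omega^t$.

The term added to $R_{t-1}$ is nonnegative and vanishes at $\omega^t$. Thus $\omega^t$ also minimizes $R_t$ on $\Omega_t$, and the same is true at $t=a$. Put
$$m_t=R_t(\omega^t),\qquad Z_t=\sum_i\sigma_i^t,\qquad Z=Z_{a+T}.$$
The quadratic part of $R_s$ is $\sum_i\sigma_i^s|\omega_i|^2$, and $\omega^t\in\Omega_s$ for $s<t$. Optimality of $\omega^s$ on this convex set gives
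$$m_t\ge R_s(\omega^t)\ge m_s+\sum_i\sigma_i^s|\omega_i^t-\omega_i^s|^2 .$$
All cells lie in unit balls and the weights do not decrease. Hence $m_{a+T}\le4Z$, and
$$\sum_i\sigma_i^{t-1}|\omega_i^t-\omega_i^s|^2\le m_t-m_s+4(Z_t-Z_s).$$
Over one level of $\mathcal D$, the right sides telescope to at most $8Z$. Summing over the levels and using (6),
$$Z-Z_a=\frac1{16\ell}\sum_t\sum_i\sigma_i^{t-1}q_i^t\le\frac Z2 .$$
Thus $\sigma_i^{a+T}\le Z\le2Z_a\le4dT\le e^p$. Since $q_i^t\le4\ell$, and $\ln(1+r)\ge\frac45r$ for $0\le r\le\frac14$,
$$p\ge\ln\sigma_i^{a+T}\ge\frac1{20\ell}\sum_tq_i^t=\frac1{20\ell}\sum_{I\in\mathcal D}|\Delta_I\omega_i|^2 .\qquad∎$$

### C. Proof of Theorem 3 of Section IV – Main Result

**(i)** Assume $\gamma^*<\infty$. Take $\gamma>\gamma^*$ and a competing controller with peak at most $\gamma$. Fix a period of a run of (7). By time invariance, we may start the competitor at time $a-T$. We use two observations.

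*Realization.* Suppose that a pair $\delta$ is silent on $[a-T,a)$ and its disturbance has norm at most $1/2$. By (4), its state at time $a$ is also reached silently from zero by a disturbance of norm at most one. Replace the part of $\delta$ before $a$ by this trajectory. The result is an admissible disturbance for the competitor, with the same zero-input measurements and the same $H\delta$.

*Indistinguishability.* If two disturbances have the same zero-input measurements before time $s$, the competitor applies the same inputs to both through time $s$. This follows from linearity of the plant, by induction on time.

*Step 1: a random disturbance.* The pair $\delta_I$ is the difference of two explanations in $\Omega_{s_I}$, so it is silent on $[a-T,s_I)$. By Theorem 2, every cell satisfies
$$\sum_I|\delta_{I,i}|^2\le S^2:=40\,p\,\ell .$$
Number the intervals $k=1,2,\dots$ so that $s_k$ is nondecreasing. Let $\theta_k=1$ if all the partial sums $\sum_{j\le m}\epsilon_j\delta_j$ with $m<k$ have disturbance norm at most $\sqrt{2p}\,S$. Otherwise let $\theta_k=0$.

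We use the following inequality [23, Theorem 3.5]. For Euclidean vectors $b_j$ with $\sum_j|b_j|^2\le S^2$,
$$\mathbb P\Big(\max_m\Big|\sum_{j\le m}\epsilon_jb_j\Big|\ge\lambda\Big)\le2e^{-\lambda^2/(2S^2)}.$$
A union bound over at most $2dT$ cells gives $\mathbb P(\theta_k=0)\le4dTe^{-p}\le\frac12$.

The stopped sum $\sum_k\theta_k\epsilon_k\delta_k$ exceeds the threshold by at most one term. Its disturbance norm is therefore at most $(\sqrt{2p}+1)S\le2\sqrt p\,S$, because $p\ge3$. So for every choice of signs the pair
$$\delta=\frac1{4\sqrt p\,S}\sum_k\theta_k\epsilon_k\delta_k$$
has a realization. Apply it to the competitor.

*Step 2: the bound on $\Sigma$.* The terms with $j\ge k$ are silent before $s_k$. The terms with $j<k$ depend only on $\epsilon_1,\dots,\epsilon_{k-1}$. By indistinguishability, the competitor's inputs through time $s_k$ do not depend on $\epsilon_k$. Thus Lemma 3 applies.

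For $j\ne k$ we have $\mathbb E\,\epsilon_k\theta_j\epsilon_j=0$, because the sign with the larger index is independent of the other factors. Hence
$$\frac1{4\sqrt p\,S}\sum_k\mathbb P(\theta_k=1)\,c_k\le\gamma V .$$
Lemma 3 remains valid when any of the $v_k$ is replaced by $-v_k$. So the same inequality holds with $|c_k|$ in place of $c_k$, and
$$\Sigma\le8\sqrt p\,S\,\gamma V\le51\,p\sqrt\ell\,\gamma V .$$
This holds in every period. By Lemma 2, for all $t$,
$$\|C_2\hat x(t)+D_2u(t)\|_\infty\le1122\,p^2\ell^2\gamma.\tag{16}$$

*Step 3: the estimation error.* The true explanation minus $\omega^t$ is silent on $[a-T,t)$, has disturbance norm at most two, and has state $x(t)-\hat x(t)$ at time $t$. Realize one quarter of it, and also minus one quarter of it. The competitor applies the same inputs to both through time $t$. The two outputs at time $t$ then differ by $\frac12C_2(x(t)-\hat x(t))$, and each has norm at most $\gamma$. Thus
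$$\|C_2(x(t)-\hat x(t))\|_\infty\le4\gamma .$$
Adding this to (16) and letting $\gamma$ decrease to $\gamma^*$ proves (8).

**(ii)** Set $C_2=0$ and $D_2=0$ at times $t\ge T$, and consider only the period $a=0$. Theorem 2, Lemma 3 and the first-period part of Lemma 2 use neither time invariance nor (3). All the pairs used above now start from the zero state at time $0$. They can be applied to the competitor as they are, so neither (4) nor a time shift is needed. Steps 1–3 then give (8). ∎

### D. Proof for Section V – Comparison

**Proof of Proposition 2.** By [20], there are $k$ integers $a_j\in[0,2k^2)$ whose sums $a_i+a_j$, $i\le j$, are all different. Put $P=4k^2$, $\lambda_j=e^{2\pi\mathrm ia_j/P}$ and $\Lambda=\operatorname{diag}(\lambda_j)$. Identify $\mathbb C$ with $\mathbb R^2$, and consider
$$x(t+1)=\Lambda x(t)+w'(t)+\mathbf 1u(t),\qquad y=x+w'',\qquad z=\Big(\frac{x}{P\sqrt k},\,u\Big),$$
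where $x\in\mathbb C^k$, $u\in\mathbb C$, $w=(w',w'')$, and $\mathbf 1$ is the vector of ones.

Let $f(s)=\sum_j\bar c_j\lambda_j^s$. Over $0\le s<P$, the mean of $|f|^2$ is $|c|^2$, and the mean of $|f|^4$ is at most $2|c|^4$. By Hölder's inequality, $\sum_s|f(s)|\ge P|c|/\sqrt2$. The left side is the support function of the set of states reachable in $P$ steps with $|u|\le1$. That set is convex and compact, so it contains the ball of radius $P/\sqrt2$.

Consequently, without disturbance any state $\xi$ can be steered to zero in $P$ steps with $|u|\le\sqrt2|\xi|/P$. Along the way $|x|\le(1+\sqrt{2k})|\xi|$, so $|z|\le4|\xi|/P$. This gives (b) with $\kappa=P\sqrt k=4k^{5/2}$. Properties (a) and (c) are immediate from the formulas for $z$ and $y$. For (d), take $w(0)=(-\Lambda x(0),-x(0))$ and zero afterwards.

Now consider the following controller. At each multiple $t$ of $P$, it forms $\tilde x=\Lambda y(t-1)+\mathbf 1u(t-1)$, which is within distance two of $x(t)$. It then applies the $P$ inputs that steer $\tilde x$ to zero. At these instants $|x|\le P+2$ and $|\tilde x|\le2P$. Therefore $|u|\le3$ and $|x|\le6P\sqrt k$ at all times, which gives $\gamma^*\le7$.

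Finally, take a linear controller with finite peak. Let $u^j$ be its response to $w'(t)=\lambda_j^te_j$, $w''=0$. The state is bounded, and its $j$th coordinate has modulus $|\sum_{s<t}(1+\lambda_j^{-s}u^j(s))|$. So the time averages of $|u^j|^2$ have lower limit at least one, and $\sup_t\sum_j|u^j(t)|^2\ge k$.

Every real combination of these disturbances with $\sum_jb_j^2=1$ is admissible. At any time $t$, the map $b\mapsto\sum_jb_ju^j(t)$ has real rank at most two, so its squared norm is at least $\frac12\sum_j|u^j(t)|^2$. The peak is therefore at least $\sqrt{k/2}=\sqrt n/2$. ∎
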